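# Optimal Rates for Individual and Average Exact Consumer Surplus in Nonparametric IV Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact consumer surplus (CS) solves a differential equation driven by the demand function, and income effects make it nonlinear in demand. We ask what this nonlinearity costs in a nonparametric instrumental variables (NPIV) model with Hölder smoothness $p>1$ and degree of ill-posedness $\varsigma\ge0$. First, at a given income it costs nothing: the minimax rate is $n^{-p/(2p+2\varsigma+1)}$, as for an integral along a known curve. Second, for CS averaged over incomes the minimax exponent is
$$\min\Big\{\frac12,\ \frac{p+1}{2p+2\varsigma+1},\ \frac{4p-2}{4p+4\varsigma+1},\ \frac{p(2p-1)}{2p+2\varsigma+1}\Big\},$$
where the last two terms are due to income effects. Our bounds match up to constants, except when the last term binds, where they match up to an arbitrarily small power of $n$. Third, average exact CS is root-$n$ estimable if and only if $\varsigma<1/2$ and $p\ge\varsigma+5/4$. The lower bounds allow exogenous income and survive the Slutsky restriction. The upper bounds hold for a known first stage and, under sieve conditions, for an unknown one. The results on averages appear to be new even without endogeneity.

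## 1 Introduction

The welfare effect of a price change is often reported as an exact consumer surplus (CS), either at a chosen income or averaged over incomes. We study how accurately these numbers can be learned in the NPIV demand model
$$Q_i=h_0(X_i)+u_i,\qquad X_i=(P_i,Y_i),\qquad E[u_i\mid W_i]=0, \tag{1}$$
where $Q_i$ is quantity, $P_i$ price, $Y_i$ income and $W_i$ a vector of instruments. Exact CS is found by solving a differential equation with right-hand side $h_0$ (Hausman, 1981). Without income effects it equals the Marshallian area under the demand curve, which is linear in $h_0$. Otherwise it is nonlinear.

Chen and Christensen (2018) derived minimax sup-norm rates for $h_0$ and used them to justify inference on exact CS at given incomes when $p>2$. Earlier, Vanhems (2010) obtained convergence rates for a plug-in estimator. For average exact CS, Hausman and Newey (1995) proved root-$n$ normality with exogenous prices and infinitely differentiable demand. These analyses assume enough smoothness to make the nonlinear remainder negligible. They leave open whether nonlinearity limits what any estimator can achieve.

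We show that the answer depends on whether one averages. At a given income, the optimal rate for every $p>1$ is $\delta=n^{-p/(2p+2\varsigma+1)}$, which is the rate for a linear integral along a curve. For the average, the optimal rate is the slowest of three rates.

The first is the rate for average Marshallian surplus. The second comes from the quadratic term of the functional. It has the form of the bound for quadratic functionals in Chen and Christensen (2018, Theorem C.1), evaluated in one dimension at *half* a derivative. It produces the root-$n$ threshold $\varsigma+5/4$.

The third rate is $\delta^{2p-1}$, and a quadratic expansion around a smooth demand function does not reveal it. Suppose the Engel curves at two prices have ripples of wavelength $\delta$ and height $\delta^p$. Together they contribute about $\pm\delta^{2p-1}$ to average CS. The sign depends on how indifference curves carry one set of ripples onto the other. Since indifference curves can only be located to within $\delta$, the sign cannot be learned, even if the ripples are known exactly.

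Our upper bound shows that no further obstruction affects the exponent. It uses a pilot estimator chosen for the accuracy of its indifference curves, followed by a higher-order correction that estimates only selected terms.

Several related problems have been solved. Breunig and Chen (2022) attain the minimax rate for quadratic NPIV functionals, whose elbow goes back to Bickel and Ritov (1988). Koltchinskii, Sakhanenko and Cai (2007) and Sakhanenko (2010) study a single integral curve of a smooth vector field observed by regression. Chen and Gao (2026) find optimal rates for submanifold integrals of a regression function, and lower bounds for linear submanifold integrals in NPIV models. Our rate at a given income agrees with these results on curves. Our main contribution is the rate for the average, which none of these papers covers.

We borrow several tools. Truncated higher-order corrections appear in Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). Moment-matching priors are from Lepski, Nemirovski and Spokoiny (1999), and twicing kernels from Newey, Hsieh and Robins (2004). We expand flows in the chronological series of Agrachev and Gamkrelidze (1978).

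Section 2 defines the functionals and estimators. Section 3 states the upper and lower bounds and specializes them to exogenous regressors. Section 4 concludes. Proofs are in Appendices A and B.

## 2 Welfare functionals and estimators

**Exact CS.** For a price change from $\mathsf p^0$ to $\mathsf p^1$, exact CS at income $y$ is $y-e(\mathsf p^0)$, where $e'(\mathsf p)=h_0(\mathsf p,e(\mathsf p))$ and $e(\mathsf p^1)=y$. We measure price by $t=(\mathsf p-\mathsf p^1)/(\mathsf p^0-\mathsf p^1)$ and multiply quantities by $\mathsf p^0-\mathsf p^1$, which preserves the form of this equation. Let $\Phi^h_{r,t}(y)$ be the value at $t$ of the solution of $e'(t)=h(t,e(t))$ with $e(r)=y$. The targets are
$$\mathrm{CS}_y(h)=y-\Phi^h_{0,1}(y),\qquad \theta(h)=\int \mathrm{CS}_y(h)\,\omega(y)\,dy,$$
where $\omega$ is a known $C^\infty$ probability density supported in a compact interval $\mathcal Y$.

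Let $\mathcal H(p,L)$ be the Hölder ball of smoothness $p$ and radius $L$ on $\mathbb R^2$. For integer $p$, derivatives of order $p-1$ are Lipschitz. Solutions starting in $\mathcal Y$ stay in $\mathcal R=[0,1]\times(\mathcal Y+[-L,L])$. Fix a smooth $\chi$ with values in $[0,1]$ that equals one near $\mathcal R$ and is supported in the interior of the support of $X$. Put
$$f=\chi h_0,\qquad F(f)=\int\Phi^f_{0,1}(y)\,\omega(y)\,dy .$$
Then $\theta(h_0)=\int y\,\omega(y)\,dy-F(f)$. Throughout,
$$s=p+\varsigma+\tfrac12,\qquad k_0=n^{1/(2s)},\qquad k_j=2^jk_0,\qquad \delta=k_0^{-p}=k_0^{\varsigma+1/2}n^{-1/2}.$$
Let $\kappa^\circ\in C_c^\infty(\mathbb R^2)$ be even, with integral one and vanishing moments of orders $1,\dots,\lceil p\rceil$. Let $\kappa=2\kappa^\circ-\kappa^\circ*\kappa^\circ$. For any kernel $\Lambda$, write $\Lambda_k=k^2\Lambda(k\,\cdot)$.

**Step 1: an undersmoothed IV estimator.** Take vectors of basis functions $\psi(x)$ and $b(w)$, and split the available observations into a fixed number of equal blocks. On block zero compute the average $\widehat S$ of $b(W)\psi(X)'$. Let $A$ be its Moore–Penrose inverse $\widehat S^+$, replaced by zero if its norm exceeds the sample size. Starting at $c_0=0$, set
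$$c_j=c_{j-1}+A\times\big[\text{average over block $j$ of }b(W)\{Q-\psi(X)'c_{j-1}\}\big].$$
The *raw estimator* is $\widetilde f=\chi\psi'c_j$ at the last step. If the law of $(X,W)$ is known, take a single step with $A=S^+$, where $S=E[b(W)\psi(X)']$.

**Step 2: one indifference curve.** Let $R=\lfloor\frac12\log_2n\rfloor$. For $j=1,\dots,R$, compute raw estimators $\widetilde f^{(j)}$ on disjoint subsamples of sizes $\lfloor2^{j-R-1}n\rfloor$. Given $(r,y)$, set $y_0\equiv y$ and
$$y_j(t)=y+\int_r^t(\kappa_{k_0}*\widetilde f^{(j)})(v,y_{j-1}(v))\,dv .$$
Define $\widehat\Phi_{r,t}(y)=y_R(t)$ and $\widehat{\mathrm{CS}}_y=y-\widehat\Phi_{0,1}(y)$. Early iterates receive few observations, as in multilevel Picard schemes (E, Hutzenthaler, Jentzen and Kruse, 2021).

**Step 3: a pilot.** Split half of the sample into $\lceil56\log n\rceil$ equal groups. Run Step 2 on each, with the group size in place of $n$, and let $\Phi^{\rm med}$ be the pointwise median. From a countable dense subset of $\chi\mathcal H(p,L)$, choose $\bar f$ to minimize, up to an error $\delta$,
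$$\max\ (t-r)^{-1/2}\,\big|\Phi^{\bar f}_{r,t}(y)-\Phi^{\rm med}_{r,t}(y)\big| .$$
The maximum is over a grid of mesh $n^{-2}$, with $0\le r<t\le1$ and $y$ in the support of income. The pilot is $\widehat f=\kappa_{k_0}*\bar f$.

**Step 4: higher-order correction.** Label the pilot's indifference curves by $e_t(a)=\Phi^{\widehat f}_{1,t}(a)$, and let $e_t'=\partial_ae_t$. Put
$$\rho(a)=\omega(e_0(a))\,e_0'(a),\qquad g^\sharp(t,a)=g(t,e_t(a))/e_t'(a).$$
The $m$th term in the expansion of $F$ around $\widehat f$ is
$$D_m(g_1,\dots,g_m)=\int\rho(a)\int_{0<t_1<\dots<t_m<1}\big(g_1^\sharp(t_1,a)\partial_a\big)\cdots\big(g_m^\sharp(t_m,a)\partial_a\big)\,a\ dt\,da .$$
Choose $\gamma>0$ so small that
$$k_0n^\gamma\le\min\{n^{2/(4s-1)},\,n^{-\gamma}/\delta\}. \tag{2}$$
Let $\bar k$ be the largest $k_j$ not exceeding this minimum. Only indices $j\ge0$ with $k_j\le\bar k$ are used below. Set $\varepsilon=\bar k^{-(2p-1)}$ and $M=\lceil1/\gamma\rceil$. Define
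$$g^0=\kappa_{k_0}*f-\widehat f,\qquad g^j=(\kappa_{k_j}-\kappa_{k_{j-1}})*f\quad(j\ge1).$$
Split the second half of the sample into $M$ equal parts. Let $\widehat g^{\,i,j}$ be $g^j$ with $f$ replaced by the raw estimator from part $i$. For $\mathbf j=(j_1,\dots,j_m)$, let
$$B_{\mathbf j}=\big(\max_ik_{j_i}\big)^{m-1}\prod_ik_{j_i}^{-p}.$$
This measures how large $D_m(g^{j_1},\dots,g^{j_m})$ can be. Let $w(t)$ be a smooth cutoff supported in $[0,1]$, equal to one on $[1/k_0,1-1/k_0]$, with $i$th derivative $O(k_0^i)$. Finally, set $\widehat\theta=\int y\,\omega(y)\,dy-\widehat F$, where
$$\widehat F=F(\widehat f)+D_1\Big(\widehat g^{\,1,0}+w\sum_{j\ge1}\widehat g^{\,1,j}\Big)+\sum_{m=2}^M\ \sum_{\mathbf j:\,B_{\mathbf j}\ge\varepsilon n^{-\gamma}}D_m(\widehat g^{\,1,j_1},\dots,\widehat g^{\,m,j_m}). \tag{3}$$

## 3 Optimal convergence rates

**Notation.** The data are a random sample from (1), and $Tg=E[g(X)\mid W]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ for the Lebesgue inner product and norms, $H^\alpha$ for $L^2$-Sobolev spaces, and $|\cdot|$ for the Euclidean norm. Constants in $\lesssim$ do not depend on $n$. All $O_p$ statements are uniform over distributions that satisfy the assumptions with the same constants.

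Let $r_n=\max\{r_{1,n},r_{2,n},r_{3,n}\}$, where
$$r_{1,n}=\begin{cases}n^{-1/2},&\varsigma<1/2,\\ (n/\log n)^{-1/2},&\varsigma=1/2,\\ n^{-(p+1)/(2p+2\varsigma+1)},&\varsigma>1/2,\end{cases}\qquad r_{2,n}=n^{-\frac{4p-2}{4p+4\varsigma+1}},\qquad r_{3,n}=n^{-\frac{p(2p-1)}{2p+2\varsigma+1}} .$$
Let $p_*\in(1,5/4)$ solve $(p_*-1)(4p_*+4\varsigma+1)=1$. Then $r_n\asymp r_{3,n}$ for $1<p\le p_*$, and $r_{3,n}=o(r_{2,n})$ for $p>p_*$.

### 3.1 Upper bounds

**Assumption 1.** (i) $h_0\in\mathcal H(p,L)$ with $p>1$; (ii) $E[u^2\mid W]\le\bar\sigma^2$, where $0<\bar\sigma<\infty$; and (iii) the support of $X$ is a compact rectangle with $\mathcal R$ in its interior.

**Assumption 2.** $\|\chi g\|_{H^{-\varsigma}(\mathbb R^2)}\lesssim\|Tg\|_{L^2(W)}$ for all bounded measurable $g$.

**Assumption 3.** Either (a) the law of $(X,W)$ is known, or (b) for every sample size $n$ there are known bases $\psi,b$ of dimension at most $n$ such that:

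1. the eigenvalues of $E[\psi\psi']$ and $E[bb']$ are bounded away from $0$ and $\infty$, $S$ has full column rank, and $\tau\zeta\lesssim n^{1/2-c_*}$ for some $c_*>0$, where $\tau=\|S^+\|$ and $\zeta=\sup|\psi|\vee\sup|b|$;
2. $\|T(\psi'c)\|_{L^2(W)}\lesssim|Sc|$ for all $c$;
3. for each $h\in\mathcal H(p,L)$ there is $c_h$ with $\|\psi'c_h\|_\infty\lesssim1$ and $\|T(h-\psi'c_h)\|_{L^2(W)}\lesssim n^{-1/2}$.

In case (b), Step 1 uses $\lceil1/c_*\rceil$ iterations. In case (a), let $\psi$ be a spline basis that approximates $\mathcal H(p,L)$ uniformly to within $n^{-1/2}$, and let $b$ be an orthonormal basis of the span of $T\psi$. Conditions 2 and 3 then hold automatically.

**Discussion of Assumptions.** Assumption 2 is a link condition of the kind used by Chen and Reiss (2011). It says that $T$ smooths by at most $\varsigma$ derivatives.

Assumption 3(b) holds for every $p>1$ in the standard sieve setting. Take normalized tensor splines of dimension $J\asymp n^{1/(p+\varsigma)}$ and $O(J)$ spline instruments, with sieve measure of ill-posedness $\tau_J\asymp J^{\varsigma/2}$. Suppose Assumptions 1(i)–(iii) and 4(i)(ii) of Chen and Christensen (2018) hold uniformly over the ball. Their 4(i) gives condition 2 and $\tau\asymp\tau_J$. Their 4(ii), with the sup-norm boundedness of spline projections (Huang, 2003), gives condition 3. Condition 1 follows from $\tau\zeta\asymp n^{(1+\varsigma)/(2p+2\varsigma)}$. Exogenous income is discussed in Section 3.3.

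**Theorem 3.1.** *Let Assumptions 1–3 hold. Then $E|\widehat{\mathrm{CS}}_y-\mathrm{CS}_y(h_0)|^2\lesssim n^{-2p/(2p+2\varsigma+1)}$ for each $y\in\mathcal Y$.*

**Theorem 3.2.** *Let Assumptions 1–3 hold. Then:*

*(1) If $p>p_*$ and $\gamma$ is small enough, $\widehat\theta-\theta(h_0)=O_p(r_n)$.*

*(2) If $1<p\le p_*$, then for each $\epsilon>0$ and all small enough $\gamma$, $\widehat\theta-\theta(h_0)=O_p(r_nn^\epsilon)$.*

### 3.2 Lower bounds

**Condition LB.** *For all smooth $g$ supported in some fixed neighborhood of $\mathcal R$,*
$$\|Tg\|^2_{L^2(W)}\lesssim\int\|g(\cdot,y)\|^2_{H^{-\varsigma}(\mathbb R)}\,dy .$$

This requires smoothing in the price direction only. It is implied by the usual isotropic condition $\|Tg\|_{L^2(W)}\lesssim\|g\|_{H^{-\varsigma}(\mathbb R^2)}$.

**Theorem 3.3.** *Fix a law of $(X,W)$ that satisfies Assumption 1(iii) and Condition LB. Let infima be over all estimators, which may use this law, and suprema over all $h_0$ and error distributions satisfying (1) and Assumption 1. Then there is $c>0$ such that:*

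*(1) For $y\in\mathcal Y$, $\ \liminf_n\inf\sup\mathbb P\big(|\widehat{\mathrm{CS}}-\mathrm{CS}_y(h_0)|\ge c\,n^{-p/(2p+2\varsigma+1)}\big)\ge1/4$.*

*(2) $\liminf_n\inf\sup\mathbb P\big(|\widehat\theta-\theta(h_0)|\ge c\max\{r_{1,n},r_{2,n}\}\big)\ge1/4$.*

*(3) If $p\le p_*$, then $\liminf_n\inf\sup\mathbb P\big(|\widehat\theta-\theta(h_0)|\ge r_{3,n}n^{-\epsilon}\big)\ge1/4$ for each $\epsilon>0$.*

**Corollary 3.1.** *Let Assumptions 1–3 and Condition LB hold. Then the minimax rate for $\theta(h_0)$ is $r_n$ if $p>p_*$, and $r_nn^{o(1)}$ if $1<p\le p_*$. It equals $n^{-1/2}$ if and only if $\varsigma<1/2$ and $p\ge\varsigma+5/4$.*

**Remark 3.1.** Average Marshallian surplus, $-\int_0^1\!\int h_0(t,y)\omega(y)\,dy\,dt$, has minimax rate $r_{1,n}$. This follows from the linear parts of the two proofs, with $1_{[0,1]}(t)\omega(y)$ in place of $\iota$ in Appendix A.4. Thus $r_{2,n}$ and $r_{3,n}$ are the cost of income effects. The cost vanishes for $p\ge2$.

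**Remark 3.2.** If $\varsigma<1/2$ and $p>\varsigma+1$, the derivative of $F$, given by $\iota_{f,f}$ in (7) below, belongs to $H^\varsigma$. By Assumption 2 it then has the form $g\mapsto E[q(W)g(X)]$ with $q\in L^2(W)$. This is the necessary condition of Severini and Tripathi (2012) for root-$n$ estimation. For $\varsigma+1<p<\varsigma+5/4$ it holds at every $h_0$, yet no estimator is uniformly root-$n$ consistent.

**Remark 3.3.** The hypotheses in the proof of Theorem 3.3 converge in $C^1$ to a demand function without income effects, which may be chosen positive and strictly downward sloping. Imposing positivity and the Slutsky inequality therefore does not improve the rates.

### 3.3 Models with exogenous income

Suppose $W=(W_1,Y)$ is uniform on a large square and $P=W_1+V$ modulo the side length, where $V$ is an independent Gamma variable with shape $\varsigma$. Then $T$ multiplies the $m$th Fourier coefficient in price by a number of modulus $\asymp(1+|m|)^{-\varsigma}$, and does not act on income. Assumption 2 and Condition LB both hold, so the rates are the same as with endogenous income. The reason is that indifference curves have nonzero slope. A perturbation that oscillates across them must oscillate in price.

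To check Assumption 3(b), let $\psi$ be normalized tensor splines of order exceeding $p\vee\varsigma$, with $k_P\asymp n^{1/(2p+2\varsigma)}$ equally spaced knots in price and $k_Y\asymp n^{1/(2p)}$ in income. For $b$, multiply the income splines by trigonometric polynomials of degree $Ck_P$ in $W_1$.

The inverse inequality for piecewise polynomials gives $\|Tg\|_{L^2(W)}\gtrsim k_P^{-\varsigma}\|g\|_2$ on the sieve. The instruments miss at most $O((Ck_P)^{-\varsigma})\|g\|_2$ of $Tg$, so condition 2 holds for large $C$. By duality, the spline projection has weak-norm error $O(k_P^{-p-\varsigma}+k_Y^{-p})$, which is condition 3. Since $\tau\zeta\lesssim k_P^{\varsigma+1/2}k_Y^{1/2}$, condition 1 holds when $2p(p-1)>\varsigma$. This includes the whole root-$n$ region.

### 3.4 Rates without endogeneity

If $W=X$ has an unknown density bounded away from $0$ and $\infty$, then Assumptions 2 and 3(b) and Condition LB hold with $\varsigma=0$, taking $b=\psi$ to be splines of dimension $\asymp n^{1/p}$.

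**Corollary 3.2.** *In this model, under Assumption 1, the minimax rate for average exact CS is*
$$\begin{cases}n^{-1/2},&p\ge5/4,\\ n^{-(4p-2)/(4p+1)},&(3+\sqrt{41})/8<p<5/4,\\ n^{-p(2p-1)/(2p+1)+o(1)},&1<p\le(3+\sqrt{41})/8 .\end{cases}$$

As $p\downarrow1$ the exponent tends to $1/3$, as it does for a single consumer. For barely differentiable demand, averaging over incomes gains almost nothing.

## 4 Conclusion

The nonlinearity of exact CS does not slow estimation at a given income, but it creates two additional regimes for the average. We have found the minimax exponent for all $p>1$ and the exact region of root-$n$ estimability. Three matters remain open.

**The roughest regime.** For $p\le p_*$ we determine the exponent but not the subpolynomial factor.

**Adaptation and inference.** Our estimators use $p$ and $\varsigma$, and Step 3 is not designed for fast computation. Data-driven tuning and confidence sets, which Chen, Christensen and Kankanala (2025) provide for $h_0$, would be useful here.

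**Other first stages.** We do not treat severely ill-posed models, or an unknown first stage for which Assumption 3(b) fails.

## Appendix A: Proofs for Section 3.1

Assumptions 1–3 are in force. We use the standard kernel bounds
$$\|f-\kappa_k*f\|_\infty+\|f-\kappa_k^\circ*f\|_\infty\lesssim k^{-p},\qquad \|\partial^\alpha g^j\|_\infty\lesssim k_j^{|\alpha|-p}\quad(j\ge1).$$

### A.1 The raw estimator

Let $\xi=\widetilde f-f$ be the error of the raw estimator based on $n$ observations.

**Lemma A.1.** *$E\langle\varphi,\xi\rangle^2\lesssim\|\varphi\|_{H^\varsigma}^2/n$ for all $\varphi\in H^\varsigma(\mathbb R^2)$.*

**Proof.** Write $c_h$ for $c_{h_0}$. Assumption 2 and condition 3 give $|\langle\varphi,\chi(\psi'c_h-h_0)\rangle|\lesssim\|\varphi\|_{H^\varsigma}n^{-1/2}$. By Assumption 2 and condition 2, $\langle\varphi,\chi\psi'c\rangle=x'Sc$ for all $c$, for a nonrandom $x$ with $|x|\lesssim\|\varphi\|_{H^\varsigma}$. With $v_j=S(c_j-c_h)$, it therefore suffices to show that $\sup_{|x|=1}E(x'v_j)^2\lesssim1/n$ at the last step. The recursion reads
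$$v_j=(I-SA)v_{j-1}+SA(\beta+Z_j),$$
where $\beta=E[b(W)(h_0-\psi'c_h)(X)]$ satisfies $|\beta|\lesssim n^{-1/2}$, and $Z_j$ is the conditionally centered block average.

In case (a), $SA$ is the orthogonal projection onto the range of $S$. The first term vanishes and $E(x'Z_1)^2\lesssim|x|^2/n$, which proves the claim.

In case (b), the summands of $\widehat S-S$ have norm $O(\zeta^2/n)$ and total matrix variance $O(\zeta^2/n)$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives
$$\mathbb P(\|\widehat S-S\|>z)\le2n\exp\{-nz^2/(C\zeta^2(1+z))\}.$$
Since $\tau\gtrsim1$, the event $\|\widehat S-S\|\le n^{-c_*/2}/\tau$ fails with probability at most $2n\exp(-n^{c_*}/C)$. Its complement contributes negligibly, because $E[|v_j|^2\mid\widehat S]$ is always bounded by a power of $n$.

On the event, for large $n$, we have $A\widehat S=I$, $\|A\|\le2\tau$ and $\|SA\|\le2$. Also
$$(I-SA)v_{j-1}=SA(\widehat S-S)S^+v_{j-1},$$
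and the matrix on the right has norm at most $2n^{-c_*/2}$. Let $V_j=\sup_{|x|=1}E[(x'v_j)^2\mid\widehat S]$. At each point, $\psi'(c_{j-1}-c_h)=\psi'S^+v_{j-1}$ has conditional second moment at most $\tau^2\zeta^2V_{j-1}$. Independence of the blocks then gives $E[(x'Z_j)^2\mid\widehat S]\lesssim|x|^2(1+\tau^2\zeta^2V_{j-1})/n$. Hence $V_j\lesssim n^{-c_*}V_{j-1}+1/n$. As $V_0\lesssim1$, the claim follows after $\lceil1/c_*\rceil$ steps. ∎

**Lemma A.2.** *Let $\Lambda\in C_c^\infty(\mathbb R^2)$ and $k\ge1$. Then:*

*(1) $E\langle\varphi,\Lambda_k*\xi\rangle^2\lesssim k^{2\varsigma}\|\varphi\|_2^2/n$ for $\varphi\in L^2(\mathbb R^2)$.*

*(2) $E\big(\int_0^1\varphi(t)(\Lambda_k*\xi)(t,e(t))\,dt\big)^2\lesssim k^{2\varsigma+1}\|\varphi\|_2^2/n$ for $\varphi\in L^2[0,1]$, uniformly over measurable curves $e$.*

**Proof.** Convolution with $\Lambda_k$ maps $L^2$ to $H^\varsigma$ with norm $O(k^\varsigma)$, which gives (1). The integral in (2) equals $\langle G,\xi\rangle$, where $G(x)=\int\varphi(t)\Lambda_k((t,e(t))-x)\,dt$. For fixed $x$, the kernel is $O(k^2)$ and vanishes outside a $t$-interval of length $O(1/k)$. Cauchy–Schwarz and integration in $x$ give $\|G\|_2^2\lesssim k\|\varphi\|_2^2$. Each derivative of $G$ costs a factor $k$, so $\|G\|_{H^\varsigma}^2\lesssim k^{2\varsigma+1}\|\varphi\|_2^2$ by interpolation. Now apply Lemma A.1. ∎

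### A.2 Indifference curves and the pilot

**Proof of Theorem 3.1.** We prove more: for all $y$ and $0\le r<t\le1$,
$$E|\widehat\Phi_{r,t}(y)-\Phi^f_{r,t}(y)|^2\lesssim(t-r)\delta^2. \tag{4}$$
Let $E_j(t)$ be the root mean squared error of $y_j(t)$. Since $y_{j-1}$ is independent of $\widetilde f^{(j)}$, Lemma A.2(2), the kernel bound and the Lipschitz property of $f$ give
$$E_j(t)\le C\int_r^tE_{j-1}(v)\,dv+C\,2^{(R-j)/2}(t-r)^{1/2}\delta .$$
Iterating from $E_0(t)\le L(t-r)$ yields
$$E_R(t)\lesssim(t-r)^{1/2}\Big\{\delta\sum_{i\ge0}\frac{(C\sqrt2)^i}{i!}+\frac{C^R}{R!}\Big\}.$$
The last term decays faster than any power of $n$. ∎

**Lemma A.3.** *With probability $1-O(1/n)$, for all $a$ and $0\le r<t\le1$,*
$$\Big|\int_r^tg^0(v,e_v(a))\,dv\Big|\lesssim(t-r)^{1/2}\delta\sqrt{\log n}. \tag{5}$$

**Proof.** By (4) and Chebyshev's inequality, each group estimates a given grid value to within $C(t-r)^{1/2}\delta\sqrt{\log n}$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $n^{-7}$. There are $O(n^6)$ grid points. When none fails, the definition of $\bar f$ gives
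$$|\Phi^{\bar f}_{r,t}(y)-\Phi^f_{r,t}(y)|\lesssim(t-r)^{1/2}\delta\sqrt{\log n}$$
on the grid. The bound extends to all $(r,t,y)$. For $t-r\ge1/n$, use that flows are Lipschitz in all arguments. For $t-r<1/n$, use the bound $2L(t-r)$. Outside the income support both flows are the identity.

By Gronwall's inequality the bound also holds with $\widehat f$ in place of $\bar f$. Put $y(v)=\Phi^f_{r,v}(e_r(a))$. Then
$$\int_r^t(f-\widehat f)(v,e_v(a))\,dv=y(t)-e_t(a)+\int_r^t\{f(v,e_v(a))-f(v,y(v))\}\,dv,$$
which is of the required order. Replacing $f$ by $\kappa_{k_0}*f$ costs $O((t-r)\delta)$. ∎

From now on we condition on a pilot that satisfies (5).

### A.3 Expansion of the average

Let $\eta=\min\{p-1,1\}$. For a field $h$ of bounded Hölder norm,
$$\partial_y\Phi^h_{r,t}(y)=\exp\int_r^t\partial_yh(v,\Phi^h_{r,v}(y))\,dv,\qquad \partial_r\Phi^h_{r,t}(y)=-h(r,y)\,\partial_y\Phi^h_{r,t}(y).$$
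Thus $\partial_y\Phi^h$ is $\eta$-Hölder and bounded away from $0$ and $\infty$. The pilot satisfies $\|\partial^\alpha\widehat f\|_\infty\lesssim k_0^{|\alpha|-1-\eta}$ for $|\alpha|\ge2$. Differentiating these identities and the differential equation inductively gives the same bound for the derivatives $\partial^\alpha\Phi^{\widehat f}$ in $(r,t,y)$. In particular, the chain rule gives
$$\partial_a^\beta g^\sharp(t,a)=\sum_{i\le\beta}c_{\beta,i}(t,a)\,(\partial_y^ig)(t,e_t(a)),\qquad|c_{\beta,i}|\lesssim k_0^{\beta-i}. \tag{6}$$

**Lemma A.4.** *$|F(f)-F(\kappa_k*f)|\lesssim k^{-p-\eta}$ for $k\ge1$.*

**Proof.** Differentiating $t\mapsto\Phi^h_{t,1}(\Phi^f_{0,t}(y))$ and changing variables gives
$$F(f)-F(h)=\langle f-h,\iota_{f,h}\rangle,\qquad \iota_{f,h}(t,y)=1_{[0,1]}(t)\,\omega(\Phi^f_{t,0}(y))\,\partial_y\Phi^f_{t,0}(y)\,\partial_y\Phi^h_{t,1}(y). \tag{7}$$
Take $h=\kappa_k*f$. The function $\iota=\iota_{f,h}$ has bounded support and is $\eta$-Hölder on the strip $0\le t\le1$, so $\|\iota(\cdot+z)-\iota\|_1\lesssim|z|^\eta$. By the twicing form of $\kappa$,
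$$|\langle f-\kappa_k*f,\iota\rangle|=|\langle f-\kappa_k^\circ*f,\ \iota-\kappa^\circ_k*\iota\rangle|\lesssim k^{-p}k^{-\eta}.\qquad∎$$

**Lemma A.5.** *Fix $\vartheta\in(0,1)$ and integers $m\ge1$ and $\beta_i\ge0$. Uniformly in $a$, $\mathbf j$ and $0\le r<t\le1$,*
$$\Big|\int_{r<t_1<\dots<t_m<t}\ \prod_i\partial_a^{\beta_i}(g^{j_i})^\sharp(t_i,a)\,dt_i\Big|\lesssim n^{m\vartheta}\prod_ik_{j_i}^{\beta_i-p}.$$

**Proof.** We first show that
$$\Big|\int_r^t\partial_a^\beta(g^j)^\sharp(v,a)\,dv\Big|\lesssim n^\vartheta k_j^{\beta-p}(t-r)^{(1+\vartheta)/2}. \tag{8}$$
For $j\ge1$ this follows from (6) and the kernel bounds.

For $j=0$, let $H(a)=\int_r^t(g^0)^\sharp(v,a)\,dv$. The factor $1/e_v'(a)$ is Lipschitz in $v$, so (5) and integration by parts give $\|H\|_\infty\lesssim(t-r)^{1/2}\delta\sqrt{\log n}$. By (6), $\|H^{(N)}\|_\infty\lesssim k_0^N(t-r)$ for every $N\ge0$. Apply the Landau–Kolmogorov inequality $\|H^{(\beta)}\|_\infty\lesssim\|H\|_\infty^{1-\beta/N}\|H^{(N)}\|_\infty^{\beta/N}$ with $\beta/N\le\vartheta$. It gives
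$$\|H^{(\beta)}\|_\infty\lesssim k_0^\beta\big\{(t-r)^{1/2}\delta\sqrt{\log n}\big\}^{1-\vartheta}(t-r)^\vartheta .$$
This implies (8), because $\delta^{-1}\le n^{1/2}$.

Young's (1936) inequality states that $|\int_r^t(z_v-z_r)\,dx_v|\le C_\alpha[z]_\alpha[x]_\alpha(t-r)^{2\alpha}$ for $\alpha>1/2$, where $[\cdot]_\alpha$ is the Hölder seminorm. By induction, an iterated integral of such paths, and its Hölder seminorm in the upper limit, are bounded by a constant times the product of their seminorms. Use (8) with $\alpha=(1+\vartheta)/2$. ∎

**Lemma A.6.** *Let $g=\sum_jg^j=\kappa_{\bar k}*f-\widehat f$. Then*
$$F(\kappa_{\bar k}*f)=F(\widehat f)+\sum_{m=1}^MD_m(g,\dots,g)+o(n^{-1/2}).$$

**Proof.** Write a solution for the field $\widehat f+g$ as $y(t)=e_t(a(t))$. Then $a'(t)=g^\sharp(t,a(t))$ and $y(1)=a(1)$. If $y(0)$ has density $\omega$, then $a(0)$ has density $\rho$ and mean $F(\widehat f)$. Set $U_0(t,a)=a$ and $U_m(t,a)=\int_t^1g^\sharp(v,a)\,\partial_aU_{m-1}(v,a)\,dv$, so that $D_m(g,\dots,g)=\int\rho\,U_m(0,\cdot)$. By telescoping,
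$$\frac d{dt}\sum_{m=0}^MU_m(t,a(t))=(g^\sharp\,\partial_aU_M)(t,a(t)).$$
Integrating over $t\in[0,1]$ and against $\rho$ leaves a remainder $O(\sup|\partial_aU_M|)$.

By Leibniz's rule, $\partial_aU_M$ is a sum of $O(\log^Mn)$ integrals as in Lemma A.5, each with $\sum\beta_i=M$. Each is $O(n^{M\vartheta}(\bar k\delta)^M)=O(n^{M\vartheta-1})$, since $\bar k\delta\le n^{-\gamma}$. Take $\vartheta<1/(2M)$. ∎

Let $\xi^{i,j}=\widehat g^{\,i,j}-g^j$. It equals $\Lambda_{k_j}*\xi^{(i)}$, where $\xi^{(i)}$ is the raw error on part $i$, with $\Lambda=\kappa$ for $j=0$ and $\Lambda=\kappa-\kappa_{1/2}$ otherwise. For $\mathcal N\subseteq\{1,\dots,m\}$, let $D_{\mathbf j,\mathcal N}$ be $D_m$ with argument $\xi^{i,j_i}$ in positions $i\in\mathcal N$ and $g^{j_i}$ elsewhere.

**Lemma A.7.** *Fix $\vartheta\in(0,1)$. Then $|D_{\mathbf j,\emptyset}|\lesssim n^{m\vartheta}B_{\mathbf j}$, and for $\mathcal N\neq\emptyset$,*
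$$(ED_{\mathbf j,\mathcal N}^2)^{1/2}\lesssim n^{(m-|\mathcal N|)\vartheta}\,B_{\mathbf j}\,\big(\max_{i\in\mathcal N}k_{j_i}\big)^{-1/2}\prod_{i\in\mathcal N}(k_{j_i}/k_0)^s .$$

**Proof.** By Leibniz's rule, the inner integrand of $D_m$ is a sum of boundedly many products $\prod_i\partial_a^{\beta_i}g_i^\sharp(t_i,a)$ with $\sum\beta_i=m-1$. Lemma A.5 gives the first claim.

For the second, apply (6) in positions $i\in\mathcal N$ and fix their times. The other times form iterated integrals over the gaps, to which Lemma A.5 applies. We are left with boundedly many terms
$$\int\rho(a)\int_{[0,1]^{\mathcal N}}\Gamma(a,t)\prod_{i\in\mathcal N}(\partial_y^{\alpha_i}\xi^{i,j_i})(t_i,e_{t_i}(a))\,dt\,da,$$
where $\alpha_i\le\beta_i$ and $\Gamma$ is nonrandom, with
$$\|\Gamma\|_\infty\lesssim n^{(m-|\mathcal N|)\vartheta}\prod_{i\notin\mathcal N}k_{j_i}^{\beta_i-p}\prod_{i\in\mathcal N}k_0^{\beta_i-\alpha_i}.$$

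Let $i_*\in\mathcal N$ maximize $k_{j_i}$, and let $Z(t_{i_*},a)$ be the integral of $\Gamma$ times the other factors over their times. The $\xi^{(i)}$ are independent. Applying Lemma A.2(2) to one position at a time gives
$$EZ(t,a)^2\lesssim\|\Gamma\|_\infty^2\prod_{i\in\mathcal N\setminus\{i_*\}}k_{j_i}^{2\alpha_i+2\varsigma+1}/n .$$
In position $i_*$, change variables from $(t,a)$ to $(t,e_t(a))$ and apply Lemma A.2(1) conditionally on $Z$. This bounds the second moment of the term by a constant times $n^{-1}k_{j_{i_*}}^{2\alpha_{i_*}+2\varsigma}\iint\rho^2\,EZ^2$. The claim follows from $k^{\varsigma+1/2}n^{-1/2}=k^{-p}(k/k_0)^s$. ∎

### A.4 Proof of Theorem 3.2

Fix $\vartheta<\gamma/(2M)$. By the choice of $\bar k$,
$$\bar k^{2s-1/2}\le n,\qquad\bar k\delta\le n^{-\gamma},\qquad k_0/\bar k\lesssim n^{-\gamma}. \tag{9}$$
Also $\delta/k_0\lesssim r_{1,n}$ and $r_{2,n}\le\varepsilon$. Lemmas A.4 and A.6 show that $F(f)$ differs from $F(\widehat f)+\sum_{m\le M}D_m(g,\dots,g)$ by $O(r_{1,n}+\varepsilon)$. We compare this sum with (3), order by order.

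**Order one.** Let $\iota=\iota_{\widehat f,\widehat f}$, so that $D_1(g)=\langle g,\iota\rangle$. The error is
$$\langle\kappa_{k_0}*\xi^{(1)},(1-w)\iota\rangle-\langle(\kappa_{\bar k}-\kappa_{k_0})*f,(1-w)\iota\rangle+\langle\kappa_{\bar k}*\xi^{(1)},w\iota\rangle .$$
The function $(1-w)\iota$ is bounded and its support has area $O(1/k_0)$. The first two terms are therefore $O_p(\delta/k_0)$, by Lemma A.2(1) and the kernel bound. The third is $O_p(n^{-1/2}\|w\iota\|_{H^\varsigma})$ by Lemma A.1.

Put $\mu=\min\{p-1,1/2\}$. The regularity of the pilot flow gives $\|(w\iota)(\cdot+z)-w\iota\|_2\lesssim|z|^\mu$ and $\|\partial^\alpha(w\iota)\|_2\lesssim k_0^{|\alpha|-\mu}$ for $|\alpha|\ge1$. At frequencies of order $2^i$, the Fourier transform of $w\iota$ thus has $L^2$ norm $\lesssim\min\{2^{-i\mu},k_0^{N-\mu}2^{-iN}\}$ for every $N\ge1$. Hence
$$\|w\iota\|_{H^\varsigma}^2\lesssim\sum_{1\le2^i\le k_0}2^{2i(\varsigma-\mu)} .$$
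If $\mu=1/2$ or $\varsigma<\mu$, the third term is $O_p(r_{1,n})$. Otherwise $\mu=p-1\le\varsigma$, and it is $O_p(n^{-(4p-1)/(4s)}\sqrt{\log n})$. This is $o_p(r_{2,n})$, because $(4p-1)/(4s)>(4p-2)/(4s-1)$.

**Order two.** Every pair $\mathbf j$ is retained, since $B_{\mathbf j}\ge\varepsilon$. The error is the sum of $D_{\mathbf j,\mathcal N}$ over $\mathbf j$ and nonempty $\mathcal N$. For $\mathcal N=\{1,2\}$, Lemma A.7 gives the root mean square bound $\bar k^{1/2}(k_{j_1}k_{j_2})^{\varsigma+1/2}/n$. These bounds sum geometrically to a constant times
$$\bar k^{2\varsigma+3/2}/n=\varepsilon\,\bar k^{2s-1/2}/n\le\varepsilon .$$
For $|\mathcal N|=1$ the bound is at most
$$n^\vartheta\,\bar k^{\varsigma+1}\delta\,n^{-1/2}=n^\vartheta(k_0/\bar k)^{\varsigma+1/2}\,\bar k^{2\varsigma+3/2}/n\lesssim n^{\vartheta-\gamma/2}\varepsilon .$$
There are $O(\log^2n)$ such terms, so they contribute $o_p(\varepsilon)$.

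**Orders $3\le m\le M$.** Each omitted term is $O(n^{m\vartheta-\gamma}\varepsilon)$ by Lemma A.7. For a retained $\mathbf j$, write $l=\max_ik_{j_i}$ and $B=B_{\mathbf j}$. Since $s\ge1/2$ and $k_{j_i}\ge k_0$, the bound in Lemma A.7 for any $\mathcal N\ne\emptyset$ is at most
$$n^{m\vartheta}B\,l^{-1/2}\prod_{i=1}^m(k_{j_i}/k_0)^s .$$
By the definition of $B$ and (9),
$$\prod_{i=1}^m(k_{j_i}/k_0)^p=(l\delta)^{m-2}\,l\delta^2/B\le n^{-\gamma}l\delta^2/B .$$
The bound is therefore at most $n^{m\vartheta}B\,l^{-1/2}(n^{-\gamma}l\delta^2/B)^{s/p}$. As $s>p$, this decreases in $B$ and increases in $l$. Substituting $B=\varepsilon n^{-\gamma}$ and $l=\bar k$, and using $\delta^{2s/p}=1/n$, gives
$$n^{m\vartheta-\gamma}\,\varepsilon\,\bar k^{2s-1/2}/n\le n^{m\vartheta-\gamma}\varepsilon .$$
There are $O(\log^Mn)$ terms, so these orders contribute $o_p(\varepsilon)$.

**Conclusion.** We have $\widehat F-F(f)=O_p(r_{1,n}+\varepsilon)$, where $\varepsilon\asymp\max\{r_{2,n},\,r_{3,n}n^{\gamma(2p-1)}\}$. Both results follow by taking $\gamma$ small. ∎

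## Appendix B: Proofs for Section 3.2

Fix a smooth function $d(t)$ with Hölder norm less than $L$ and no zero on $[0,1]$. Let $\bar d(t)=\int_0^td$ and $a=y-\bar d(t)$. All hypotheses have the form $h_0=d+g$. For a small constant $c$, the perturbation $g$ has Hölder norm $O(c)$ and $C^1$ norm $o(1)$, and is supported in the neighborhood from Condition LB.

Following the reduction of Chen and Reiss (2011), generate
$$Q=d(P)+(Tg)(W)+\sigma Z,$$
where $\sigma=\bar\sigma/2$ and $Z\sim N(0,1)$ is independent of $(X,W)$. Then $u=Tg(W)-g(X)+\sigma Z$ satisfies (1) and Assumption 1(ii) for large $n$.

In the coordinates $(t,a)$ the differential equation is $a'=g$. If $\Psi$ denotes its flow from $0$ to $1$, then
$$\theta(d+g)-\theta(d)=-\int\omega(a)\{\Psi(a)-a\}\,da. \tag{10}$$

We use Le Cam's method (Tsybakov, 2009, Chapter 2). Suppose two priors are supported on sets where the target values are $2r$ apart, and the induced laws of the data are within total variation distance $1/2$. Then every estimator errs by at least $r$ with probability at least $1/4$ under some hypothesis. For the pair $d$ and $d+g$, the Kullback–Leibler divergence is $n\|Tg\|^2_{L^2(W)}/(2\sigma^2)$, so by Pinsker's inequality it suffices that this be $O(c^2)$.

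Fix an integer $N>p\vee\varsigma$. Call $\varphi$ a *bump* if $\varphi=\varphi_0^{(N)}$ for some $\varphi_0\in C_c^\infty(0,1)$. Equivalently, $\varphi\in C_c^\infty(0,1)$ and its moments of order less than $N$ vanish. Let $q_1,q_2,q_3$ be smooth probability densities with disjoint supports, ordered from left to right in $(0,1)$.

**Lemma B.1.** *Let $\varphi$ be a bump, $q\in\{q_1,q_2,q_3\}$ and $g=q(t)\sum_jz_j\varphi(ka-j)$, where the cells $(j/k,(j+1)/k)$ are disjoint and meet $\mathcal Y$. Then $\|Tg\|^2_{L^2(W)}\lesssim k^{-2\varsigma-1}|z|^2$ for large $k$.*

**Proof.** With $G(a)=\sum_jz_j\varphi_0(ka-j)$,
$$g(t,y)=k^{-N}q(t)\big(-d(t)^{-1}\partial_t\big)^N\big[G(y-\bar d(t))\big].$$
Integration by parts in $t$ gives $\int\|g(\cdot,y)\|_{H^{-N}}^2dy\lesssim k^{-2N}\|G\|_2^2\lesssim k^{-2N-1}|z|^2$. Also $\|g\|_2^2\lesssim k^{-1}|z|^2$. Interpolate and apply Condition LB. ∎

**Lemma B.2.** *Fix $m\ge2$ and let $k=n^{1/(2s-1/m)}$. Let $g=g_*+\sum_jz_jg_j$, where $g_*$ is nonrandom and the $O(k)$ functions $g_j$ have disjoint supports and satisfy*
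$$\|g_j\|_\infty\lesssim k^{-p},\qquad\Big\|T\sum_jz_jg_j\Big\|_{L^2(W)}^2\lesssim c^2k^{-2s}|z|^2\quad\text{for all }z .$$
*Let the $z_j$ be i.i.d. from $\pi_0$ or from $\pi_1$, two fixed compactly supported laws with equal moments of order less than $m$. For small $c$ and large $n$, the two laws of the data are within total variation distance $1/2$.*

**Proof.** Condition on the $(X_i,W_i)$ and subtract known terms. The data are then $N(Vz,I)$, with $V_{ij}=Tg_j(W_i)/\sigma$. We have $\|EV'V\|\le\lambda:=Cc^2k^{-1/m}$. Since $\sum_j(Tg_j)^2\le T\sum_jg_j^2\lesssim k^{-2p}$, the Frobenius norm satisfies
$$E\|V'V-EV'V\|_F^2\lesssim k^{-2p}\operatorname{tr}(EV'V)\lesssim k^{1-2p}\lambda=o(\lambda^2).$$
So $\|V'V\|\le2\lambda$ with probability tending to one. On this event the data can be simulated from a vector $x\sim N(\sqrt{2\lambda}\,z,I)$, by adding independent $N(0,I-VV'/(2\lambda))$ noise to $Vx/\sqrt{2\lambda}$.

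Under $\pi_i$ the coordinates of $x$ are independent, with density $L_i(x)=\int e^{\sqrt{2\lambda}zx-\lambda z^2}\pi_i(dz)$ relative to $N(0,1)$. We have $L_i(x)\gtrsim e^{-C|x|}$. Taylor's theorem in $\sqrt\lambda$ and the matching moments give $|L_0(x)-L_1(x)|\lesssim\lambda^{m/2}e^{C|x|}$. The squared Hellinger distance is thus $O(\lambda^m)$ per coordinate and $O(k\lambda^m)=O(c^{2m})$ in total. ∎

The field $q_i(t)v(a)$ generates the time-one map $\exp v$ of the autonomous field $v$. If $\|v^{(i)}\|_\infty\lesssim Ak^i$ for $i\le2$, then
$$(\exp v)(a)=a+v(a)+\tfrac12v(a)v'(a)+O(A^3k^2). \tag{11}$$

**Proof of Theorem 3.3.**

**Result (1).** Take a bump with $\varphi(1/2)=1$ and let $g=c\delta\,q_1(t)\varphi(k_0(a-y)+1/2)$, where $y$ is the given income. By Lemma B.1, $n\|Tg\|_{L^2(W)}^2\lesssim c^2$. By (11), $\mathrm{CS}_y$ moves by $c\delta(1+o(1))$.

**Result (2): the rate $r_{1,n}$.** Let $g$ be a function $G(t)$ times a fixed income cutoff that equals one on $\mathcal Y+[-L,L]$. Then $\theta$ moves by $|\int_0^1G|$, and $\|Tg\|_{L^2(W)}\lesssim\|G\|_{H^{-\varsigma}}$. Take $\nu\in C_c^\infty(-1,1)$ with $\nu(0)=\nu^{(N-1)}(0)=1$.

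- If $\varsigma<1/2$, let $G=cn^{-1/2}q_1$.
- If $\varsigma>1/2$, let $G(t)=c\delta\,\nu^{(N)}(k_0t)$. Then $\|G\|_{H^{-\varsigma}}^2\lesssim c^2/n$ and $|\int_0^1G|=c\delta/k_0$.
- If $\varsigma=1/2$, let $R=\lfloor\log_2n/(8p+8)\rfloor$ and $G(t)=c(nR)^{-1/2}\frac d{dt}\sum_{i=R+1}^{2R}\nu(2^it)$. Its Hölder norm tends to zero, and $|\int_0^1G|=c\sqrt{R/n}$. By Plancherel's theorem, the derivatives of $\nu(2^i\cdot)$ and $\nu(2^{i'}\cdot)$ have $H^{-1/2}$ inner product $O(2^{-|i-i'|})$. Hence $\|G\|^2_{H^{-1/2}}\lesssim c^2/n$.

In each case the divergence is $O(c^2)$ and the separation is of order $r_{1,n}$.

**Result (2): the rate $r_{2,n}$.** Let $k=n^{2/(4s-1)}$ and $A=ck^{-p}$, and let $\varphi\ne0$ be a bump. With sums over the integers $j$ whose cells meet $\mathcal Y$, set
$$g=q_1v_1+q_2v_2,\qquad v_1(a)=A\sum_jz_j\varphi'(ka-j),\qquad v_2(a)=A\sum_jz_j\varphi(ka-j).$$
Let $\pi_0$ be the point mass at zero and $\pi_1$ be uniform on $\{-1,1\}$. Lemmas B.1 and B.2 apply with $m=2$. Under $\pi_1$, (11) gives
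$$\Psi(a)-a=v_1+v_2+\tfrac12(v_1v_1'+v_2v_2')+v_1v_2'+o(A^2k).$$
Integration by parts gives $\int\omega v_i=O(Ak^{-N})$ and $\int\omega v_iv_i'=O(A^2)$. Since $z_j^2=1$, we have $\int\omega v_1v_2'=A^2k(\|\varphi'\|_2^2+o(1))$. By (10), the separation is of order $k^{1-2p}=r_{2,n}$.

**Result (3).** Fix $m\ge2$ and set
$$k=n^{1/(2s-1/m)},\qquad A=ck^{-p},\qquad l=\pi/A,\qquad\alpha=cl^{-p}.$$
Choose a bump $\varphi$ that is odd about $1/2$ and equals $+1$ and $-1$ on two intervals of total length $0.9$. Its moments can be made to vanish by an adjustment outside these intervals. Let $g=q_1v_1+q_2v_2+q_3v_3$, with
$$v_1(a)=\alpha\cos(la),\qquad v_2(a)=A\sum_jz_j\varphi(ka-j),\qquad v_3(a)=\alpha\sin(la),$$
where $v_1$ and $v_3$ are smoothly cut off outside a neighborhood of $\mathcal Y$.

Let $\pi_0$ and $\pi_1$ be the Binomial$(m,1/2)$ law conditioned to be even and odd, respectively. Their moments of order $r<m$ agree, because $\sum_i(-1)^i\binom mi i^r=0$. Lemmas B.1 and B.2 apply, with $g_*=q_1v_1+q_3v_3$.

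It remains to compute the separation. Write $(\exp v_2)(a)=a+\Delta(a)$. Rescaling a cell shows that $\|\Delta^{(i)}\|_\infty\lesssim Ak^i$ for every $i$. In particular, $\Delta'=o(1)$, $\Delta''=o(l)$ and $(l\Delta)^{(i)}=O(k^i)$. Compose the three maps using (11) and $\alpha l\to0$. With $v_1$ evaluated at $a$, and $v_3$ and its derivative at $a+\Delta(a)$, we obtain on $\mathcal Y$
$$\Psi(a)-a=\Delta+(1+\Delta')v_1+v_3+\tfrac12(v_1v_1'+v_3v_3')+v_1v_3'+o(\alpha^2l),$$
where
$$v_1v_3'=\tfrac12\alpha^2l\,\{\cos(l\Delta)+\cos(2la+l\Delta)\}.$$

Apart from $\Delta$ and the term in $\cos(l\Delta)$, every explicit term is the real part of $e^{\mathrm ila}$ or $e^{2\mathrm ila}$ times a function whose $i$th derivative is $O(k^i)$. Since $k/l\asymp k^{1-p}$, repeated integration by parts makes its integral against $\omega$ smaller than any power of $1/n$.

The displacement $\Delta$ is odd about the center of each cell, so $\int\omega\Delta=O(k^{-p-1})$. This is $o(\alpha^2l)$, because $\alpha^2l\asymp k^{-p(2p-1)}$ and $p(2p-1)<p+1$ for $p\le5/4$. Hence, uniformly in $z$,
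$$\int\omega(a)\{\Psi(a)-a\}\,da=\tfrac12\alpha^2l\Big\{\int\omega\cos(l\Delta)+o(1)\Big\}.$$

On a fraction $0.9-o(1)$ of cell $j$ we have $\Delta=\pm Az_j$ exactly, so that $\cos(l\Delta)=(-1)^{z_j}$. The expression in braces is therefore at least $0.8-o(1)$ under $\pi_0$ and at most $-0.8+o(1)$ under $\pi_1$. By (10), the separation is of order
$$\alpha^2l\asymp n^{-p(2p-1)/(2s-1/m)} .$$
For $m$ large enough, this eventually exceeds any constant multiple of $r_{3,n}n^{-\epsilon}$. ∎

Corollaries 3.1 and 3.2 follow by combining Theorems 3.2 and 3.3.
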